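# An exponential lower bound for the dual Newton method for convex best $C^1$ interpolation and smoothing

Claude

*Autonomous unpublished manuscript*

**Summary.** The convex cubic $C^1$ interpolant with least mean square second derivative can be computed by applying the Newton method to a dual program. Each step solves a tridiagonal system, and a few steps usually suffice. H. Qi and L. Qi proved finite termination from starting points sufficiently close to a solution that satisfies a regularity condition. We show that no global polynomial bound can be added to this theorem, even if the condition holds at every iterate. Started from the natural spline on a uniform grid with $n$ intervals, the undamped method can need $2^{\Omega(n)}$ steps to terminate. This is sharp up to the constant in the exponent, and deciding whether the method terminates at all is PSPACE-complete. Our data are integers with bounded positive second differences, and the Newton matrices are uniformly well conditioned. The lower bounds carry over to convex smoothing with unit weights, for every smoothing parameter below an absolute constant.

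*Mathematics Subject Classification:* 41A29, 65D07, 49J52, 90C25, 68Q17

## 1 Introduction

Let $(i,y_i)$, $i=0,\dots,n$, be data on the uniform grid, and put
$$d_i:=12(y_{i-1}-2y_i+y_{i+1}),\qquad i=1,\dots,n-1 .$$
The data are in convex position if $d\ge0$. Convex best $C^1$ interpolation minimizes $\int_0^n s''(t)^2dt$ over the convex cubic $C^1$ splines on this grid that satisfy $s(i)=y_i$. Burmeister, Hess and Schmidt [4] (see also [5]) replaced this problem by the unconstrained dual program
$$\min_{p\in\mathbb R^{n-1}}\ \sum_{i=1}^n q(p_i,p_{i-1})+d^Tp,\qquad p_0=p_n=0, \tag{1}$$
where $q$ is the convex $C^1$ function
$$q(a,b):=\begin{cases}a^2+ab+b^2,&a\le0,\ b\le0,\\ (a/2+b)^2,&a\ge0,\ a+2b\le0,\\ (a+b/2)^2,&b\ge0,\ 2a+b\le0,\\ 0,&a+2b\ge0,\ 2a+b\ge0.\end{cases}$$
Let $F$ be the gradient of the sum in (1). The Newton method for the optimality condition $F(p)=-d$ is
$$p^{k+1}=p^k-V_k^{-1}(F(p^k)+d),\qquad V_k\in\partial_BF(p^k), \tag{2}$$
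where $\partial_BF(p)$ consists of the limits of Jacobians of $F$ at points tending to $p$. We call $p^0$ a *natural start* if all its entries are negative. In that case $-p^1/2$ is the vector of second derivatives of the natural cubic spline through the data.

A step of (2) costs $O(n)$ operations, and the experiments recalled in [13] needed three to five steps on average from good starting points. H. Qi and L. Qi [13] explained this by means of the condition
$$(p_i,p_{i-1})\in W:=\{(a,b):\ 2a+b<0\ \text{ or }\ a+2b<0\},\qquad i=1,\dots,n. \tag{3}$$
They showed that every element of $\partial_BF(p)$ is positive definite under (3). They deduced that (2) terminates finitely if the solution satisfies (3) and $p^0$ is close enough to it, and they proved the analogous theorem for smoothing. Qi and Yang [14] later characterized positive definiteness of the generalized Hessian and gave conditions for coerciveness of (1).

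It is natural to hope for more: if (3) holds along the whole iteration, a tridiagonal problem should be solved in few steps. For a related class of tridiagonal equations $z-B|z|=b$, with $|B|$ symmetric and $\|B\|_\infty<1$, Radons and Rump [15] do prove termination in at most $n+1$ steps from any point.

Our purpose is to show that nothing of this kind holds for (2). By choosing only the ordinates $y_i$, we make the method simulate a one-dimensional cellular automaton, using four Newton steps per time step and a bounded number of nodes per cell. As a result, the method can take $2^{cn}$ steps from a natural start, and deciding its termination is PSPACE-complete. No terminating run is longer than $4^n$ steps, so the worst case is $2^{\Theta(n)}$. In our examples:

- condition (3) holds at the solution and at all iterates;
- the Newton matrices have diagonal entries $1$ or $4$, off-diagonal entries $1$, and bounded condition numbers;
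- the $d_i$ are positive integers bounded independently of $n$;
- the behaviour persists when each step is computed only to a fixed precision, independent of $n$.

Undamped Newton methods for other piecewise linear systems are known to cycle; see [2,3,10], and [11] for trend filtering. We know of no earlier superpolynomial lower bound for terminating runs of (2), or of a Newton method for a tridiagonal piecewise linear system. The idea of showing that the path of an optimization algorithm encodes a hard computation comes from work on the simplex method [1,6,7]. We also borrow from Fearnley and Savani [7] the general plan of letting a clock drive a circuit. In those constructions the constraint matrix is designed together with the circuit. Here the mapping $F$ is fixed, and both clock and circuit must be placed in the right-hand side.

Section 2 rewrites the method and exhibits a cycle of period four that can be stopped by an arbitrarily small signal. Section 3 builds the simulation from copies of this cycle. The lower bounds are proved in Section 4 for interpolation and in Section 5 for smoothing. Section 6 concludes.

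## 2 The Newton method on a uniform grid

We work with $x:=-p$ and $\Phi(x):=-F(-x)$, so that the equation is $\Phi(x)=d$. Condition (3) says that $x$ lies in the open cone
$$\Omega:=\{x:\ \max(2x_{i-1}+x_i,\ x_{i-1}+2x_i)>0,\ i=1,\dots,n\},\qquad x_0=x_n=0. \tag{4}$$
Differentiating $q$ gives $\Phi_i(x)=x_{i-1}+x_i+3\max(x_i,0)+x_{i+1}$ on $\Omega$.

For $S\subseteq\{1,\dots,n-1\}$, let $H_S$ be the tridiagonal matrix with off-diagonal entries $1$ and diagonal entries
$$\sigma_i=1\quad(i\in S),\qquad \sigma_i=4\quad(i\notin S).$$
If $x^k\in\Omega$ has no zero entry, then $\Phi$ is linear near $x^k$ and (2) reads
$$x^{k+1}=H_S^{-1}d,\qquad S=\{i:\ x^k_i<0\}. \tag{5}$$
We call $S$ the *negative set* of $x^k$. At points where $F$ is not differentiable, we assume that $V_k$ is selected by a fixed polynomial-time rule depending only on the current iterate. A singular $V_k$ counts as failure. Neither situation arises in our examples.

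**Proposition 2.1** *If the method (2) reaches a solution, it does so within $4^n$ steps.*

*Proof.* The pieces of $F$ are linear maps, so $F(p^k)=V_kp^k$ and $p^{k+1}=-V_k^{-1}d$. Since $q$ has four pieces, there are at most $4^n$ such points. A run that repeats a point before reaching a solution never reaches one. □

A small example shows that (3) does not exclude cycles.

**Example 2.2** Let $n=5$ and $d=(60,44,44,60)^T$. Then
$$H_{\{2\}}^{-1}d=(4,44,-4,16)^T,\qquad H_{\{3\}}^{-1}d=(16,-4,44,4)^T .$$
Both points lie in $\Omega$, and the method alternates between them.

We need a longer cycle that can be switched off. Put
$$\theta:=2-\sqrt3,\qquad \kappa:=\frac{\sqrt{12}}{1-2\theta}=4+2\sqrt3 ,$$
so that $\theta^{-1}+\theta=4$ and $\theta^{-1}-\theta=4-2\theta=\sqrt{12}$.

The table below lists five *patterns* $E_t\subseteq\{1,3,4,5\}$. Let $B_t$ be the $5\times5$ matrix $H_{E_t}$ with $\theta$ subtracted from its first and last diagonal entries. This correction will account for a long stretch of nodes with $\sigma_i=4$ on either side. Let
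$$\rho:=(6\theta-23,\ 0,\ 49,\ 42,\ 40)^T,\qquad c^t:=B_t^{-1}\rho .$$
Elimination gives the following values. Row $t=1$ is exact, and the other rows are rounded to two decimals.

| $t$ | $E_t$ | $c^t_1$ | $c^t_2$ | $c^t_3$ | $c^t_4$ | $c^t_5$ |
|---|---|---|---|---|---|---|
| $0$ | $\{1,3,5\}$ | $47.64$ | $-56.27$ | $177.43$ | $-72.16$ | $153.21$ |
| $1$ | $\{4\}$ | $-6$ | $1$ | $2$ | $40$ | $0$ |
| $2$ | $\{1,5\}$ | $-37.54$ | $6.09$ | $13.18$ | $-9.80$ | $68.03$ |
| $3$ | $\{1,4\}$ | $-45.49$ | $11.91$ | $-2.14$ | $45.66$ | $-1.52$ |
| $*$ | $\{1\}$ | $-39.81$ | $7.75$ | $8.81$ | $6.02$ | $9.10$ |

Indices $t\in\{0,1,2,3\}$ are taken modulo $4$. We use three facts from the table.

**(C1)** For $t=0,2,3$, the entries $1,3,4,5$ of $c^t$ are nonzero, and the negative ones form $E_{t+1}$. For $t=*$ they are nonzero and the negative ones form $E_*$. A small perturbation of $c^1$ gives $E_2$ if its last entry is negative, and $E_*$ if that entry is positive.

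**(C2)** The five numbers $c^t_1$ are distinct, and so are the five numbers $c^t_5$. In both cases the largest occurs at $t=0$.

**(C3)** In every row, the pairs $(c^t_3,c^t_4)$ and $(c^t_4,c^t_5)$ satisfy the inequality in (4).

## 3 Simulation of an automaton

An *automaton* with $\nu\ge1$ cells and $K\ge2$ symbols is given by rules $f_i:\{0,\dots,K-1\}^3\to\{0,\dots,K-1\}$. It evolves by
$$a_i(0)=K-1,\qquad a_i(m+1)=f_i\big(a_{i-1}(m),a_i(m),a_{i+1}(m)\big),\qquad i=1,\dots,\nu,$$
with $a_0(m)=a_{\nu+1}(m)=0$. Its *halting time* $T\le\infty$ is the first time at which one of the $\nu$ cells holds $0$. It is *synchronized* if either $T=\infty$ or all cells hold $0$ at time $T$. Throughout this section we fix a synchronized automaton.

The mechanism is as follows. A copy of the four-cycle, called a clock, produces a signal that decays like $(-\theta)^{\text{distance}}$ and changes at every step. An isolated negative node multiplies a passing signal by $\kappa$. A group of isolated nodes can therefore transmit the number of its negative members to distant nodes, which are tuned to compare this number with a threshold.

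*Step 1. The logic.* A *register* is a finite set of *relays*. Each relay is active or inactive, and the *value* of a register is its number of active relays. A relay $i$ has a *source* register, an integer threshold $m_i\ge1$, and a type. When updated, an *up* relay becomes active exactly if its source has value at least $m_i$. A *down* relay does the opposite.

Any integer function $\varphi$ of the source value, on a range $\{0,\dots,N\}$ and with $\varphi(0)=0$, can be realized up to an additive constant. For each $m$, take $|\varphi(m)-\varphi(m-1)|$ relays with threshold $m$, up or down according to the sign of the difference. The constant is the number of down relays. In particular, a nondecreasing $\varphi$ is realized exactly, by up relays alone.

We use registers $X_j,Y_j,Z_j$ for $j=0,\dots,2\nu$. The source of the relays of $Y_j$ and $Z_j$ is $X_j$. Some relays of $X_j$ have source $Z_{j-1}$ and the others have source $Y_{j+1}$. Each register has a *phase* in which it is updated.

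- *Phase 1.* The registers $Y_{2i}$ and $Z_{2i}$ copy the value of $X_{2i}$, on the range $\{0,\dots,K^2-1\}$.
- *Phase 2.* The register $X_{2i-1}$ takes the value $K^2N+N'$, where $N,N'\in\{0,\dots,K^2-1\}$ are the values of $Z_{2i-2}$ and $Y_{2i}$.
- *Phase 3.* The registers $Y_{2i-1}$ and $Z_{2i-1}$ realize, with an additive constant $e_i\ge0$, a function $\varphi_i:\{0,\dots,K^4\}\to\{0,\dots,K-1\}$ such that
$$\varphi_i\big(K^2(Ka+b)+Kb+c\big)=f_i(a,b,c)\quad\text{whenever } b\ne0 .$$
We take $\varphi_i(0)=0$ and, to keep the registers nonempty, $\varphi_i(K^4)=1$.
- *Phase 0.* For each $m=1,\dots,K-1$, the register $X_{2i}$ has $K$ up relays with source $Z_{2i-1}$ and threshold $e_i+m$, and one up relay with source $Y_{2i+1}$ and threshold $e_{i+1}+m$. The first group is omitted if $i=0$, and the second if $i=\nu$.

Every register has at most $M:=K^5$ relays. Suppose that
$$X_{2i}\ \text{ has the value }\ Ka_i(m)+a_{i+1}(m),\qquad i=0,\dots,\nu. \tag{6}$$
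If $m<T$, updating the phases $1,2,3,0$ in turn produces (6) with $m+1$ in place of $m$. The values in (6) are all positive for $m<T$ and all zero for $m=T$. If every relay of phase $0$ is active, (6) holds with $m=0$.

*Step 2. The layout.* Let $L$ be a large multiple of $2(M+1)$, and let $n\ge70L\nu$. *Position* $\lambda$ means the node $L(\lambda+10)$. Every register receives a position and a direction:

| | $X_j$ | $Y_j$ | $Z_j$ |
|---|---|---|---|
| $j$ even | $20j-2$, right | $20j+4$, left | $20j+10$, right |
| $j$ odd | $20j+9$, left | $20j-3$, left | $20j+3$, right |

Let $o$ be the even node at the position of a register $R$. The *clock* of $R$ consists of the nodes $o+1,\dots,o+5$. The two odd nodes $o+4\pm(L+1)$ are called *pegs*. Write $c_R^t:=c^t_1$ if $R$ points left and $c_R^t:=c^t_5$ if it points right.

The relays of $R$ are placed on the side to which $R$ points, at distinct distances from $o$ of the form
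$$L\Big(1+\frac k{M+1}\Big)\quad\text{or}\quad L\Big(2+\frac k{M+1}\Big),\qquad 1\le k\le M .$$
For $X_j$, the point at distance $2L$ has position $20j$ if $j$ is even and $20j+7$ if $j$ is odd. This is the midpoint of the positions of $Z_{j-1}$ and $Y_{j+1}$ when both exist. We put the relays with source $Z_{j-1}$ to the left of this point and those with source $Y_{j+1}$ to its right.

Finally, we move each relay by at most one node to fix its parity, and from now on identify a relay with its node. If $i$ has phase $t$ and source $R$, we require
$$(-1)^{i+1}(c_R^t-c_R^{t-1})\ \begin{cases}<0&\text{if $i$ is an up relay},\\ >0&\text{if $i$ is a down relay}.\end{cases} \tag{7}$$
By (C2) this is possible, and all relays of phase $0$ are even.

A *unit* is a register together with its clock. A *switch* is a relay or one of the nodes $o+1,o+3,o+4,o+5$ of a clock. With $\varepsilon:=1/(2M+2)$ and $L$ large, the layout has the following properties.

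**(G1)** Distinct clocks, pegs and relays are at least $\varepsilon L$ apart from each other and from the ends of the grid. A relay is closer to its own clock than to any other clock, by at least $\varepsilon L$.

**(G2)** Let $i$ be a relay of phase $t$ with source $R$. The clock of $R$ is within $20L$ of $i$, and it is closer to $i$ than the clock of any other register of phase $t-1$, by at least $\varepsilon L$. The relays of phase $t-1$ lying between this clock and $i$ are exactly the relays of $R$.

For (G1), note that the positions in the table differ by at least $6$. For the relays of $X_j$, (G2) follows from the midpoint rule. The relays of $Y_j$ and $Z_j$ lie beyond those of $X_j$ and within $15L$ of its clock, while the registers with the phase of $X_j$ are $40L$ apart.

*Step 3. The negative sets.* A set $S$ is *admissible with pattern* $t\in\{0,1,2,3,*\}$ if it consists of all pegs, the nodes $o+E_t$ of every clock, and some relays. The relays in $S$ are regarded as active.

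For a relay $i$ belonging to a register $R$ of phase $s$, put
$$\chi_i(t):=(-1)^{i+1}(c^t_R-c^s_R).$$
By (C2), $\chi_i(t)\ne0$ for $t\ne s$. For $t\in\{0,1,2,3\}$, let $S_t$ be the admissible set with pattern $t$ that contains exactly the relays with $\chi_i(t-1)<0$. It contains no relay of phase $t-1$. A set is *regular with pattern* $t$ if it has the form $S_t\cup\Sigma$, where $\Sigma$ is a set of relays of phase $t-1$. Let $S_*$ be the admissible set with pattern $*$ that contains exactly the relays with $\chi_i(*)<0$.

In the estimates below, $C$ denotes constants depending only on $K$. Every $o(1)$ refers to $L\to\infty$ with $K$ fixed, and is uniform in $\nu$, $n$, the rules, the admissible set and the nodes concerned.

**Lemma 3.1** *Let $S$ be admissible with pattern $t$.*

(a) *The eigenvalues of $H_S$ lie in $[\mu,6]$ for an absolute constant $\mu>0$.*

(b) *The matrix $G:=H_S^{-1}$ satisfies, for all $i,j$,*
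$$C^{-1-|i-j|/L}\,\theta^{|i-j|}\le(-1)^{i-j}G_{ij}\le C^{1+|i-j|/L}\,\theta^{|i-j|}.$$
*In particular, $\|G\|_\infty\le C$ for large $L$.*

(c) *The block of $G$ on a clock is $B_t^{-1}+o(1)$. At a relay $j$, $\sqrt{12}\,G_{jj}$ equals $\kappa+o(1)$ if $j\in S$, and $1+o(1)$ otherwise.*

(d) *Let $j$ be a relay. Let $i$ be another relay, or the end node of a clock on the side of $j$, with $|i-j|\le20L$. Then*
$$G_{ij}=G_{ii}\,(-\theta)^{|i-j|}\,\kappa^a\beta^b\,(1+o(1)).$$
*Here $a$ counts the pegs and active relays from $i$ (excluded) to $j$ (included), and $b$ counts the clocks strictly between $i$ and $j$. The number $\beta>0$ depends only on $t$ and the sign of $j-i$.*

*Proof.* With $\sigma_0=\sigma_n=4$,
$$x^TH_Sx=\sum_{i=1}^n\Big(\tfrac12\sigma_{i-1}x_{i-1}^2+2x_{i-1}x_i+\tfrac12\sigma_ix_i^2\Big). \tag{8}$$
No two nodes of $S$ are adjacent. A term with neither node in $S$ is at least $x_{i-1}^2+x_i^2$. Every other term equals $\frac12(x_{i-1}+2x_i)^2$ or $\frac12(2x_{i-1}+x_i)^2$. Each node is within three steps of an interval of the first kind, so $x_i^2$ is bounded by an absolute constant times the sum of at most four nearby terms. Summing over $i$ gives the lower bound in (a). The upper bound follows from the row sums.

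Define pivots by $\pi_{n-1}=\sigma_{n-1}$ and $\pi_k=\sigma_k-1/\pi_{k+1}$. The number $\pi_k$ is the minimum of (8) over vectors with $x_k=1$ and $x_1=\dots=x_{k-1}=0$. Hence $\frac12\le\pi_k\le4$. Elimination gives
$$G_{ij}=\frac{(-1)^{j-i}\,G_{ii}}{\pi_{i+1}\cdots\pi_j}\quad(i<j),\qquad \frac14\le G_{ii}\le\frac1\mu . \tag{9}$$
Suppose $\sigma_{k-1}=\dots=\sigma_{k-l}=4$. The products $D_m:=\pi_k\pi_{k-1}\cdots\pi_{k-m+1}$ then satisfy $D_0=1$, $D_1=\pi_k$ and $D_{m+1}=4D_m-D_{m-1}$ for $1\le m\le l$. Therefore
$$\theta^mD_m=\alpha_k+(1-\alpha_k)\theta^{2m},\qquad \alpha_k:=\frac{\pi_k-\theta}{\sqrt{12}},\qquad 0\le m\le l+1. \tag{10}$$
The right side lies between $1$ and $\alpha_k$, and $\alpha_k\in[0.06,1.1]$. Split the product in (9) at the nodes of $S$. By (G1) there are at most $C(1+|i-j|/L)$ parts, and (10) applies to each. This proves (b).

By (10) and (G1), the pivot immediately to the right of any clock, peg or relay is $\theta^{-1}+o(1)$. The same holds on the left for elimination in the opposite direction. Thus the Schur complement of $H_S$ onto a clock is $B_t+o(1)$, and onto a relay $j$ it is $\sigma_j-2\theta+o(1)$. Together with (a), this proves (c).

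For (d), let $i<j$; the other case is symmetric. At a peg or relay $k$ we have $\pi_k=\sigma_k-\theta+o(1)$. So $\alpha_k=\kappa^{-1}+o(1)$ if $k\in S$, and $\alpha_k=1+o(1)$ otherwise. At a clock, $\theta^4\pi_{o+5}\pi_{o+4}\pi_{o+3}\pi_{o+2}\,\alpha_{o+1}$ tends to a positive limit depending only on $t$, which we call $\beta^{-1}$. Now apply (10) to the boundedly many long stretches between $i$ and $j$. □

For a node $k$ of a unit, let $\omega_k:=\theta^{D}$, where $D$ is the distance from $k$ to the nearest node of its own clock. We shall repeatedly use the following estimate, for $0\le D\le40L$.

**(E)** *Let $h$ be supported on units whose clocks have distance at least $D$ from the node $i$, and let $|h_k|\le\omega_k$ there. Then $|(Gh)_i|\le C\theta^D$.*

Indeed, by Lemma 3.1(b) and the triangle inequality, a unit whose clock has distance $D'$ from $i$ contributes at most $C^{1+D'/L}\theta^{D'}$. At most two clocks have any given distance, and for large $L$ the sum over $D'\ge D$ is a convergent geometric series.

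In particular, by (G1), if $i$ belongs to a unit, that unit contributes $O(\omega_i)$ to $(Gh)_i$ and all other units together contribute $o(\omega_i)$.

We now prescribe the thresholds. Write $G^t:=H_{S_t}^{-1}$ and $\Gamma(N):=\kappa+\dots+\kappa^N$, with $\Gamma(0)=0$. For a relay $i$ of phase $t$, choose a relay $j$ of its source and put
$$s(i):=t,\qquad g_i:=3\kappa\,G^t_{ij}\,\chi_j(t)\,\omega_j,\qquad b_i:=g_i\,(1-\Gamma(m_i)). \tag{11}$$
Let $D_i$ be the distance from $i$ to the clock of its source. Lemma 3.1(b) and (G2) give
$$C^{-1}\theta^{D_i}\le|g_i|\le C\theta^{D_i}. \tag{12}$$
By (7), $g_i$ is negative for up relays and positive for down relays. For the last node $i=o+5$ of any clock, put $s(i):=1$ and $b_i:=\theta^{40L}$. We call these last nodes and the relays *sensors*. By (G1) and (12), $b_i=o(\omega_i)$ for every sensor.

**Lemma 3.2** *Let $r^0$ equal $\rho$ on each clock and vanish elsewhere. For large $L$ there is a unique vector $z$, supported on the sensors, such that $r:=r^0+z$ satisfies*
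$$(G^{s(i)}r)_i=b_i\qquad\text{for every sensor } i. \tag{13}$$
*Moreover, $|z_i|\le C\omega_i$ and $\|z\|_\infty=o(1)$.*

*Proof.* Divide equation $i$ by $\omega_i$ and use the unknowns $z_k/\omega_k$. The system then has matrix entries $G^{s(i)}_{ik}\omega_k/\omega_i$ and right-hand side $(b_i-(G^{s(i)}r^0)_i)/\omega_i$. By (E), the right-hand side is bounded. At a clock sensor it is $o(1)$, by Lemma 3.1(c) and $c^1_5=0$.

Order the sensors of each unit by distance from its clock, beginning with the clock sensor. By (E), the entries of a row that belong to other units have absolute sum $o(1)$. Within a unit, Lemma 3.1(b) shows that the entries are bounded. Those above the diagonal are $o(1)$, because there $\omega_k/\omega_i\le\theta^{\varepsilon L}$. The diagonal entries are at least $1/4$.

Up to an error $o(1)$ in the maximum norm, the matrix is therefore block diagonal, with lower triangular blocks of order at most $M+1$ whose inverses are bounded. So it has a bounded inverse, and $|z_i|\le C\omega_i$. This gives $z_i=o(1)$ at the relays. The first row of each block gives $z_i=o(1)$ at the clock sensors. □

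The next lemma describes one step of the simulation.

**Lemma 3.3** *Let $S$ be admissible with pattern $t$, and let $\xi:=H_S^{-1}r$. For large $L$ the following hold.*

(a) *We have $\|\xi\|_\infty\le C$, $|\xi_k|\le C\omega_k$ on the units, and $\xi=c^t+o(1)$ on every clock.*

(b) *If $i$ is a relay whose phase is not $t$, then*
$$\xi_i=\kappa^a\chi_i(t)\,\omega_i\,(1+o(1)),$$
*where $a$ counts the pegs and active relays from the clock of $i$ up to and including $i$.*

(c) *If $S$ is regular, $i$ is a relay of phase $t$, and its source has value $N$ in $S$, then*
$$\xi_i=g_i\big(\Gamma(N)-\Gamma(m_i)+1+o(1)\big).$$

(d) *Let $S$ be regular with pattern $1$, and let $i$ be the last node of a clock. If all registers of phase $0$ have value zero, then $\xi_i=\theta^{40L}$. If they all have positive values, then $\xi_i\le-\theta^{40L}$.*

*Proof.* Put $G:=H_S^{-1}$ and $\xi^s:=G^sr$ for $s=0,1,2,3$. Part (a) follows from Lemma 3.2, (E) and Lemma 3.1(b),(c).

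(b) Let $i$ belong to the register $R$ of phase $s$. We have
$$\xi-\xi^s=Gh,\qquad h:=(H_{S_s}-H_S)\xi^s .$$
The vector $h$ is supported on the switches, and $|h_k|\le3|\xi^s_k|\le C\omega_k$. Hence the other units contribute $o(\omega_i)$ to $(Gh)_i$. At the relays $k$ of $R$, (13) gives $\xi^s_k=b_k=o(\omega_k)$. So these relays also contribute $o(\omega_i)$, and $\xi^s_i=o(\omega_i)$.

It remains to consider the restriction $h'$ of $h$ to the clock of $R$. Since $B_sc^s=B_tc^t$,
$$h'=(B_s-B_t)c^s+o(1)=B_t(c^t-c^s)+o(1).$$
Let $k$ be the end node of this clock on the side of $i$. By Lemma 3.1(c), $(Gh')_k=c^t_R-c^s_R+o(1)$. Beyond $k$, the vector $Gh'$ and column $k$ of $G$ satisfy the same homogeneous recurrence and boundary condition. Therefore $(Gh')_i=(Gh')_k\,G_{ki}/G_{kk}$. As $k$ is odd, Lemma 3.1(d) gives (b).

(c) Write $S=S_t\cup\Sigma$. Then
$$\xi_i=\xi^t_i+3\sum_{j\in\Sigma}G_{ij}\xi^t_j,\qquad \xi^t_i=b_i. \tag{14}$$
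Let $R$ be the source of $i$. By (a), (E), (G2) and (12), the terms with $j\notin R$ sum to $o(|g_i|)$.

No relay of $R$ belongs to $S_t$, and exactly one peg separates these relays from their clock. Applying (b) to $S_t$ gives, for $j\in R$,
$$\xi^t_j=\kappa\chi_j(t)\omega_j(1+o(1))=\kappa\,(c^t_R-c_R^{t-1})\,(-\theta)^{D_i-|i-j|}(1+o(1)).$$
By Lemma 3.1(c),(d), $G^t_{ji}/(-\theta)^{|i-j|}$ is independent of $j\in R$, up to a factor $1+o(1)$. With (11), this yields
$$3G^t_{ij}\xi^t_j=g_i(1+o(1))\qquad\text{for all } j\in R .$$
Let $j$ be the $m$-th element of $\Sigma\cap R$, counted from the side of $i$. By (G2), passing from $S_t$ to $S$ activates $j$ and exactly $m-1$ relays between $j$ and $i$. The state of $i$ does not change. Lemma 3.1(c),(d) therefore give $G_{ij}=\kappa^mG^t_{ij}(1+o(1))$. Summing over $m=1,\dots,N$ in (14) proves (c).

(d) Formula (14) holds with $t=1$, and gives the first claim when $\Sigma=\emptyset$. For any $j\in\Sigma$, part (b) and Lemma 3.1(b) show that $G_{ij}\xi^1_j$ has the sign of $(-1)^{i+1}(c^1_5-c^0_5)$. This is negative, since $i$ is odd.

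If every register of phase $0$ has an active relay, the layout provides some $j\in\Sigma$ with $|i-j|\le25L$. Since $\omega_j\ge\theta^{3L}$, its term in (14) is at most $-C^{-1}\theta^{28L}$. For large $L$ this is less than $-2\theta^{40L}$. □

We now fix $L$, depending only on $K$, large enough for all these estimates and those in the proof of Theorem 3.5. The *successor* of an admissible set $S$ consists of the pegs and the switches at which $H_S^{-1}r$ is negative.

Let $S^1$ consist of the pegs and the even switches. By (C2), a relay of nonzero phase has $\chi_i(0)<0$ exactly when it is even. Also $E_1=\{4\}$, and all relays of phase $0$ are even. Hence $S^1$ is regular with pattern $1$, and it satisfies (6) with $m=0$. Define $S^{k+1}$ as the successor of $S^k$.

**Lemma 3.4** *For $1\le k\le4T+1$, the set $S^k$ is regular with pattern $k\bmod4$. If $T<\infty$, then $S^{4T+2}$ is admissible with pattern $*$, and $S^k=S_*$ for $k\ge4T+3$. In all cases $S_*$ is its own successor.*

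*Moreover, there is $\gamma>0$, depending only on $K$, such that for $S=S_*$ and every $S=S^k$ the vector $\xi=H_S^{-1}r$ satisfies $|\xi_i|\ge\gamma$ at all switches, and*
$$\max(2\xi_{i-1}+\xi_i,\ \xi_{i-1}+2\xi_i)\ge\gamma$$
*whenever $i-1$ and $i$ are both switches.*

*Proof.* Let $S$ be regular with pattern $t$. By Lemma 3.3(b), its successor agrees with $S_{t+1}$ on the relays whose phase is not $t$.

For a relay of phase $t$, the number $\Gamma(N)-\Gamma(m_i)+1$ is at least $1$ if $N\ge m_i$, and at most $1-\kappa<-1$ otherwise. By Lemma 3.3(c) and the sign of $g_i$, these relays are updated exactly as in Step 1.

By (C1) and Lemma 3.3(a), the clocks pass to pattern $t+1$ if $t\ne1$. If $t=1$ and (6) holds, Lemma 3.3(d) shows that they all pass to pattern $2$ when $m<T$, and all to pattern $*$ when $m=T$. By induction, $S^{4m+1}$ satisfies (6) for every $m\le T$, and the patterns are as stated.

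By Lemma 3.3(a),(b), every admissible set with pattern $*$ has successor $S_*$. Since $L$ is fixed, the uniform margin follows from Lemma 3.3, (12) and (C1)–(C3). □

It remains to realize this sequence of sets by interpolation data. Call a vector *$\eta$-safe for $S$* if every vector within distance $\eta$ of it in the maximum norm lies in $\Omega$, has no zero entry, and has negative set $S$. Put $S^0:=\emptyset$.

**Theorem 3.5** *For every $K$ there is a constant $C$ with the following property. Given a synchronized automaton with $K$ symbols, $\nu$ cells and halting time $T$, and given $n\ge C\nu$, one can compute, in time polynomial in $n$, integers $y_0,\dots,y_n$ such that:*

(i) *$1\le y_{i-1}-2y_i+y_{i+1}\le C$ for $i=1,\dots,n-1$;*

(ii) *$H_{S^k}^{-1}d$ is $1$-safe for $S^{k+1}$ for all $k\ge0$, and $x^*:=H_{S_*}^{-1}d$ is $1$-safe for $S_*$;*

(iii) *$p^*:=-x^*$ is the unique solution of (1). From a natural start, the method (2) first reaches $p^*$ after at least $4T+2$ and at most $4T+4$ steps. If $T=\infty$, it never reaches $p^*$.*

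*Proof.* Let $\bar x$ equal $-1$ at the pegs, $0$ at the switches, and $1$ at all other interior nodes, which we call plain. Let $A:=H_\emptyset$, and let $\mathbf 1_P$ be the indicator vector of the pegs. For every admissible $S$,
$$H_S\bar x=A\bar x+3\cdot\mathbf 1_P=:\bar d .$$
Put $\hat d:=\bar d+\delta r$, with a small rational $\delta>0$. Then
$$H_S^{-1}\hat d=\bar x+\delta H_S^{-1}r,\qquad A^{-1}\hat d=\bar x+\zeta+\delta A^{-1}r,\qquad \zeta:=3A^{-1}\mathbf 1_P . \tag{15}$$

Every grid interval either joins two switches or has a plain end. In the second case $\bar x$ satisfies the inequality in (4) with margin at least $1$. The first case is covered by Lemma 3.4. So for small $\delta$ there is $\eta>0$, depending only on $K$ and $\delta$, such that the first vector in (15) is $\eta$-safe for the successor of $S$, for $S=S_*$ and for all $S=S^k$ with $k\ge1$.

For the first Newton step we use the formula
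$$(A^{-1})_{ij}=\frac{(-\theta)^{j-i}}{\sqrt{12}}\cdot\frac{(1-\theta^{2i})(1-\theta^{2(n-j)})}{1-\theta^{2n}},\qquad i\le j .$$
All pegs are odd, so $\zeta_i$ has the sign $(-1)^{i+1}$. At the switches, $|\zeta_i|\ge C^{-1}\theta^{3L}$. At the pegs, $\zeta_i=\sqrt3/2+o(1)$, and elsewhere $|\zeta_i|\le\theta\sqrt3/2+o(1)<1/4$. The two pegs of a clock are symmetric about $o+4$, and all other pegs are much farther away. Hence
$$\zeta_{o+3}=-(2+o(1))\,\zeta_{o+4},\qquad \zeta_{o+5}=-(2+o(1))\,\zeta_{o+4}.$$
Thus $\bar x+\zeta$ lies in $\Omega$ and has negative set $S^1$, with margins depending only on $K$. For small enough $\delta$ and $\eta$, the vector $A^{-1}\hat d$ is $\eta$-safe for $S^1$.

All entries of $\bar d$ are at least $1$, except at the nodes $o+4$, where $\hat d_{o+4}=42\delta$. So for small fixed $\delta$, the entries of $\hat d$ lie between two positive constants.

Choose a large integer $\Lambda$ and a vector $d\in(12\mathbb Z)^{n-1}$ with $\|d-\Lambda\hat d\|_\infty\le12$. Since $\Omega$ is a cone and all the inverses are bounded in the maximum norm, the vectors in (ii) are $(\Lambda\eta-12C)$-safe. For $\Lambda$ large, depending only on $K$, we obtain (i) and (ii), with $y$ determined by $d$ and $y_0=y_1=0$. The construction requires only linear algebra over $\mathbb Q(\sqrt3)$ on systems of polynomial size, followed by rounding. It therefore takes polynomial time.

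By (ii), $\Phi(x^*)=H_{S_*}x^*=d$. This solution is isolated because $H_{S_*}$ is nonsingular, and hence unique because (1) is convex. By (5) and (ii), the iterate $x^k$ has negative set $S^k$. Lemma 3.4 now gives $x^k\ne x^*$ for $k\le4T+1$, and $x^{4T+4}=x^*$ if $T<\infty$. □

## 4 Exponentially many steps

We need two classical results.

- There is a fixed deterministic Turing machine, working within the space of its input, whose acceptance problem is PSPACE-complete [9, Problem AL3].
- The firing squad problem has a solution [12,17]. That is, there is a finite-state nearest-neighbour rule on a line with marked ends, independent of its length, with the following property. A quiescent line stays quiescent. Once its leftmost cell is put into a command state, all cells eventually enter a firing state at the same time, and none does so earlier.

**Lemma 4.1** *For every deterministic Turing machine working within the space of its input, there is $K$ with the following property. From an input of length $\nu\ge2$ one can construct in polynomial time a synchronized automaton with $K$ symbols and $\nu$ cells. It halts if and only if the machine accepts, and its halting time is at least the running time of the machine.*

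*Proof.* Apart from the start symbol $K-1$ and the symbol $0$, each symbol has two tracks. The first holds a tape symbol and, at the head position, the state of the machine. The second holds a state of the firing squad.

The rules may depend on the cell. So the first step can write the input and a quiescent second track, and the end cells can recognize themselves. The first track then simulates the machine. On acceptance, the head walks to the left end and issues the command on the second track. On rejection it stays idle. A cell that fires takes the symbol $0$. □

**Theorem 4.2** *There are absolute constants $c,C,n_0>0$ for which the following holds. Call integer data $(i,y_i)$, $i=0,\dots,n$, well behaved if:*

- *$1\le y_{i-1}-2y_i+y_{i+1}\le C$ for all $i$;*
- *the program (1) has a unique solution, and this solution satisfies (3);*
- *from a natural start, every iterate of (2) satisfies (3) and is a point of differentiability of $F$, and every $V_k$ has its eigenvalues in $[c,6]$.*

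*Then:*

(a) *For every $n\ge n_0$ there are well behaved data for which the method, from a natural start, terminates but takes at least $2^{cn}$ steps.*

(b) *Given integer data in convex position on the uniform grid, it is PSPACE-complete to decide whether the method reaches a solution from a natural start. The problem remains PSPACE-hard for well behaved data.*

*Proof.* We apply Lemma 4.1 and Theorem 3.5 to two fixed machines, so all constants are absolute. The resulting data are well behaved by Theorem 3.5 and Lemma 3.1(a); the first Newton matrix $A$ has its eigenvalues in $[2,6]$.

For (a), take a machine that counts in binary through all strings of length $\nu$ and then accepts. Choose $\nu=\lfloor n/C\rfloor$, with $C$ from Theorem 3.5. Then $2^{\nu}-1\le T<\infty$, and the method takes at least $4T+2$ steps.

For hardness in (b), take a machine with a PSPACE-complete acceptance problem. For membership, note that every iterate after the start solves a linear system with right-hand side $-d$ and bounded half-integer coefficients. It therefore has polynomial encoding length. By Proposition 2.1, it suffices to run $4^n$ steps while storing the current iterate and a counter. □

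**Remarks** (i) By Proposition 2.1 and Theorem 4.2(a), the greatest length of a terminating run on $n$ intervals is $2^{\Theta(n)}$.

(ii) Exact arithmetic is not essential. Suppose each Newton iterate is computed with an arbitrary error of at most $1$ in each entry. By Theorem 3.5(ii), the negative sets are unchanged, and $\|p^k-p^*\|_\infty>1$ for $k\le4T+1$. All iterates after the start are bounded by an absolute constant, so this tolerance is a fixed relative precision, independent of $n$.

(iii) In the local theorem of [13], closeness to the solution cannot be replaced by a relative accuracy that is independent of the data, even if polynomially many steps are allowed. Indeed, $\delta$ in (15) may be taken as small as we please, and $\Lambda$ as large. So for every $\epsilon>0$, Theorem 4.2 holds with
$$\|p^k-p^*\|_\infty\le\epsilon\,\|p^*\|_\infty\qquad\text{for all } k\ge2,$$
where now $C$ depends on $\epsilon$. One may then start the method at $p^2$.

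## 5 Convex smoothing

With unit weights and a parameter $\ell>0$, convex $C^1$ smoothing minimizes
$$\ell\int_0^ns''(t)^2dt+\sum_{i=1}^n\Big[(s(i-1)-y_{i-1})^2+(s(i)-y_i)^2\Big]$$
over the convex cubic $C^1$ splines on the grid. Schmidt's dual program [16], in the form given in [13, (49)], minimizes
$$\psi(u,v)=\frac1{12\ell}\sum_{i=1}^nq(v_{i-1},v_i)+\frac{d^Tv}{12}+\frac14\sum_{i=1}^n\Big[(u_{i-1}-v_{i-1}+v_i)^2+(u_i-v_{i-1}+v_i)^2\Big] \tag{16}$$
over $u,v\in\mathbb R^{n-1}$, with zero boundary values. By [13, Theorem 4.1], the Newton method for $\nabla\psi=0$ terminates finitely near a solution whose component $v$ satisfies (3). A natural start now means any $(u^0,v^0)$ for which all entries of $v^0$ are negative.

**Theorem 5.1** *There is an absolute constant $\ell_0>0$ such that, for $0<\ell\le\ell_0$, the data constructed for Theorem 4.2 have the following properties. The function (16) has a unique minimizer. Condition (3) holds for the $v$-component of this minimizer and of every undamped Newton iterate from a natural start. For the data of part (a), the method terminates but takes at least $2^{cn}$ steps. Deciding whether it terminates is PSPACE-hard.*

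*Proof.* A Newton step minimizes the quadratic piece of $\psi$ selected by $v^k$. Minimizing the last term of (16) over $u$ leaves $v^TQv/24$, where
$$v^TQv=3\sum_{i=1}^{n-1}(v_{i-1}-2v_i+v_{i+1})^2+6(v_1^2+v_{n-1}^2).$$
The symmetric matrix $Q$ is positive definite and $\|Q\|_\infty\le54$. Thus that term is a positive definite form in $(u,v)$, and $\psi$ has a unique minimizer.

Put $v=-\ell x$. The optimality condition becomes $\Phi(x)+\ell Qx=d$. If $x^k\in\Omega$ has no zero entry and has negative set $S$, the step is
$$x^{k+1}=(H_S+\ell Q)^{-1}d .$$
For $S=S^k$ and $S=S_*$, both $\|H_S^{-1}\|_\infty$ and $\|d\|_\infty$ are bounded by absolute constants. A Neumann series therefore gives an absolute $\ell_0>0$ such that
$$\|(H_S+\ell Q)^{-1}d-H_S^{-1}d\|_\infty\le1\qquad\text{for } 0<\ell\le\ell_0 .$$
By Theorem 3.5(ii), the iterates lie in $\Omega$ and have the negative sets $S^k$. For the same reason, $(H_{S_*}+\ell Q)^{-1}d$ lies in $\Omega$ and has negative set $S_*$, so it solves the optimality condition. The method therefore takes between $4T+2$ and $4T+4$ steps if $T<\infty$, and does not terminate otherwise. □

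## 6 Conclusions

Condition (3) gives nonsingular Newton matrices and local finite termination. Even when it holds at every iterate, on a uniform grid and with bounded integer second differences, it gives neither global termination nor a subexponential bound on terminating runs. Unless P = PSPACE, no polynomial-time test on the data can decide whether the undamped method succeeds from the natural spline.

Our constant $c$ is very small, and the data are highly structured, so the results do not conflict with the short runs seen in practice. They concern full Newton steps only, and make no claim about line searches or other safeguards, for which see for instance [8]. For smoothing, the proof requires $\ell\le\ell_0$. We do not know the full range of $\ell$ for which exponentially long runs occur on the uniform grid.

## References

1. Adler, I., Papadimitriou, C., Rubinstein, A.: On simplex pivoting rules and complexity theory. In: Proc. IPCO 2014, pp. 13–24
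2. Armijo, N.F., Bello-Cruz, Y., Haeser, G.: On the convergence of iterative schemes for solving a piecewise linear system of equations. arXiv:2206.06945
3. Ben Gharbia, I., Gilbert, J.Ch.: Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. Math. Program. **134**, 349–364 (2012)
4. Burmeister, W., Hess, W., Schmidt, J.W.: Convex spline interpolants with minimal curvature. Computing **35**, 219–229 (1985)
5. Dietze, S., Schmidt, J.W.: Determination of shape preserving spline interpolants with minimal curvature via dual programs. J. Approx. Theory **52**, 43–57 (1988)
6. Disser, Y., Skutella, M.: The simplex algorithm is NP-mighty. In: Proc. SODA 2015, pp. 858–872
7. Fearnley, J., Savani, R.: The complexity of the simplex method. In: Proc. STOC 2015, pp. 201–208; arXiv:1404.0605
8. Fischer, A., Kanzow, C.: On finite termination of an iterative method for linear complementarity problems. Math. Programming **74**, 279–292 (1996)
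9. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman, San Francisco, 1979
10. Griewank, A., Bernt, J.-U., Radons, M., Streubel, T.: Solving piecewise linear systems in abs-normal form. Linear Algebra Appl. **471**, 500–530 (2015)
11. Han, Z., Curtis, F.E.: Primal-dual active-set methods for isotonic regression and trend filtering. arXiv:1508.02452
12. Moore, E.F.: The firing squad synchronization problem. In: Sequential Machines: Selected Papers, pp. 213–214. Addison-Wesley, Reading, 1964
13. Qi, H., Qi, L.: Finite termination of a dual Newton method for convex best $C^1$ interpolation and smoothing. Numer. Math. (2003), DOI 10.1007/s00211-003-0471-z
14. Qi, H., Yang, X.: Regularity and well-posedness of a dual program for convex best $C^1$-spline interpolation. Comput. Optim. Appl. **37**, 409–425 (2007)
15. Radons, M., Rump, S.M.: Convergence results for some piecewise linear solvers. arXiv:2012.02520
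16. Schmidt, J.W.: An unconstrained dual program for computing convex $C^1$-spline approximants. Computing **39**, 133–140 (1987)
17. Waksman, A.: An optimum solution to the firing squad synchronization problem. Information and Control **9**, 66–78 (1966)
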